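\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,titlesec}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\titleformat{\section}{\large\normalfont\scshape}{\thesection}{1em}{}
\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathrm{D}}

\begin{document}

\title{Lyapunov Functions on Riemannian Manifolds\\ from the Energy of Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Wu's converse Lyapunov theorem for uniformly globally
exponentially stable equilibria of $\mathcal{C}^1$, globally Lipschitz systems
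on complete Riemannian manifolds. The Lyapunov function is the square root of a
weighted energy of the trajectory. The proof never differentiates the Riemannian
distance, so it needs neither the first variation formula nor an estimate of the
distance between two solutions. For the same reason, the function is
$\mathcal{C}^1$ with bounded differential away from the equilibrium, without the
regularity assumption on the distance made in the original theorem.
\end{abstract}

\section{Introduction}

A converse Lyapunov theorem produces a Lyapunov function from a stability
property. When it also bounds the differential of that function, it shows that
stability is robust to perturbations. In Euclidean space, the classical
construction integrates a function of the distance to the equilibrium along the
solutions. It goes back to Massera \cite{massera}, and its version for
exponential stability is \cite[Theorem 4.14]{khalil}. The history of the subject
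is surveyed in \cite{kellett}.

On Riemannian manifolds, F. Taringoo et al. \cite{taringoo} obtained local
converse theorems by transferring the Euclidean ones through a chart. D. Wu
\cite[Theorem 4]{wu} then gave a global, coordinate-free theorem for exponential
stability, using the function
\begin{equation}
\int_t^{t+\delta} d(\phi(\tau;t,x),x_*)\,\dd\tau. \label{classical}
\end{equation}
His proof has three geometric steps. The first is a two-sided estimate of the
distance between two solutions, derived from the first variation formula of arc
length. The second uses that formula again to differentiate the integrand. The
third bounds the linearized flow. The first two steps differentiate the distance,
which need not be differentiable on the cut locus, and the bound on the
differential is stated only when $d(\cdot,x_*)$ is $\mathcal{C}^1$. The other
standard construction takes an exponentially weighted supremum along the
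solution; see \cite{yoshizawa,teel} and, recently, \cite{bachmann}. Unless it is
smoothed afterwards, it gives a Lipschitz function whose decrease is expressed by
a Dini derivative.

In this paper we integrate the squared \emph{speed} of the solution, with an
exponential weight. The squared speed is as regular as the vector field, whatever
the cut locus. The integral is not too large, because the Lipschitz condition
makes the speed decay exponentially. It is not too small, because the solution
must travel at least half of its distance to the equilibrium. Of the three steps
above only the last remains, and the assumption on $d(\cdot,x_*)$ disappears.

The ingredients have precedents. The finite horizon is that of \cite{khalil,wu},
and exponential weights are customary \cite{yoshizawa,teel}. A quadratic form in
the vector field is the Lyapunov candidate of Krasovskii's method
\cite{krasovskii}. S. Bhat and D. Bernstein \cite{bhat} related convergence and
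stability to the arc length of orbits, which is the closest idea to ours that we
know. The bound on the linearized flow is the computation of M. Kunzinger et al.
\cite[Proposition 1]{kssv}, also made in \cite{wu}; we include its proof. Our
contribution is the choice of the function and the resulting proof.

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:main} contains the
whole proof of the main theorem. Section \ref{sec:dis} applies the same
construction to the two other results of \cite{wu}, on asymptotic stability and
input-to-state stability.

\begin{notation}
$\X$: a connected, complete Riemannian manifold of positive dimension;
$\langle\cdot,\cdot\rangle$, $|\cdot|$, $d$: its metric, norm and distance;
$\nabla$: the Levi-Civita connection; $\DD/\dd s$: the covariant derivative along
a curve; $P_p^q$: parallel transport along a minimizing geodesic from $p$ to $q$;
$\dd V$: the differential of $V$ with respect to $x$ alone; $\phi(\tau;t,x)$: the
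value at time $\tau$ of the solution that is at $x$ at time $t$; $\mathcal{K}$,
$\mathcal{K}_\infty$, $\mathcal{KL}$: the usual classes of comparison functions
\cite{khalil}.
\end{notation}

\section{Preliminaries}\label{sec:pre}

\subsection{Riemannian manifolds}

We use the basic properties of the Levi-Civita connection
\cite[Chapters 2 and 3]{carmo}. It is compatible with the metric, so the product
rule holds for $\langle\cdot,\cdot\rangle$ and parallel transport is an isometry.
For a $\mathcal{C}^1$ vector field $Y$ and a geodesic $\gamma$ with $\gamma(0)=p$
and $\gamma'(0)=v$,
\begin{equation}
\nabla_vY=\lim_{s\to0}\frac{P_{\gamma(s)}^{p}Y(\gamma(s))-Y(p)}{s}. \label{nabla}
\end{equation}
The connection is also symmetric: for a map $F(\tau,s)$ into $\X$,
\begin{equation}
\frac{\DD}{\dd\tau}\frac{\partial F}{\partial s}
=\frac{\DD}{\dd s}\frac{\partial F}{\partial\tau}. \label{sym}
\end{equation}
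Like the equality of mixed partial derivatives, \eqref{sym} holds as soon as $F$
and $\partial F/\partial\tau$ are $\mathcal{C}^1$.

\subsection{Stability notions on Riemannian manifolds}

Let $f$ be a time-varying vector field of class $\mathcal{C}^1$ on
$\R_+\times\X$, and consider
\begin{equation}
\dot x=f(t,x). \label{sys}
\end{equation}
The flow $\phi$ is then $\mathcal{C}^1$ jointly in its arguments. Throughout,
$x_*$ is an equilibrium, that is, $f(t,x_*)=0$ for all $t$.

\begin{definition}
The equilibrium $x_*$ is uniformly globally asymptotically stable (UGAS) if
solutions exist for all forward times and, for some $\beta\in\mathcal{KL}$,
\[
d(\phi(\tau;t,x),x_*)\le\beta(d(x,x_*),\tau-t),
\qquad\forall\tau\ge t\ge0,\ \forall x\in\X.
\]
It is uniformly globally exponentially stable (UGES) if one can take
$\beta(r,s)=Ke^{-\lambda s}r$ with $K,\lambda>0$.
\end{definition}

\begin{definition}
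As in \cite{wu}, the timed Lie derivative of $V:\R_+\times\X\to\R$ is
\[
\mathcal{L}_fV(t,x)=\frac{\dd}{\dd s}\Big|_{s=t}V(s,\phi(s;t,x)).
\]
It equals $\partial V/\partial t+\dd V(f)$ wherever $V$ is $\mathcal{C}^1$. Time
derivatives at $t=0$ are one-sided.
\end{definition}

\section{Converse theorem on Riemannian manifolds}\label{sec:main}

We use the Lipschitz condition of \cite{wu}, and we need it only along minimizing
geodesics.

\begin{definition}
The vector field $f$ is globally Lipschitz with constant $L>0$ if
\begin{equation}
|P_p^qf(t,p)-f(t,q)|\le L\,d(p,q),\qquad\forall t\ge0,\ \forall p,q\in\X.
\label{lip}
\end{equation}
\end{definition}

This condition enters only through two bounds on the speed of a solution,
\[
u(\tau)=u(\tau;t,x)=|f(\tau,\phi(\tau;t,x))|.
\]
Note that $u^2=\langle f,f\rangle$ is a $\mathcal{C}^1$ function of $(\tau,t,x)$.

\begin{lemma}\label{lem}
If $f$ satisfies \eqref{lip}, then for $\tau\ge t$,
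\begin{equation}
u\le L\,d(\phi(\tau;t,x),x_*),\qquad|\dd(u^2)|\le2Le^{L(\tau-t)}u. \label{speed}
\end{equation}
\end{lemma}

\begin{proof}
The first bound is \eqref{lip} with $p=\phi(\tau;t,x)$ and $q=x_*$. For the
second, \eqref{nabla} and \eqref{lip} give $|\nabla_vf|\le L|v|$ for every
tangent vector $v$. Take a smooth curve $c$ with $c(0)=x$ and $c'(0)=v$, and put
$J(\tau)=\partial_s|_{s=0}\,\phi(\tau;t,c(s))$. By \eqref{sym},
$\DD J/\dd\tau=\nabla_Jf$. Hence $\frac{\dd}{\dd\tau}|J|^2\le2L|J|^2$, so
$|J(\tau)|\le e^{L(\tau-t)}|v|$ and
\[
|\dd(u^2)(v)|=2|\langle\nabla_Jf,f\rangle|\le2Le^{L(\tau-t)}u\,|v|.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $f$ be $\mathcal{C}^1$ and globally Lipschitz, and let $x_*$ be a UGES
equilibrium of \eqref{sys}. Then there are a function $V:\R_+\times\X\to\R_+$ and
constants $c_1,c_2,c_3,c_4>0$ with the following properties.
\begin{enumerate}
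\item $c_1d(x,x_*)\le V(t,x)\le c_2d(x,x_*)$ for all $t$ and $x$.
\item $\mathcal{L}_fV(t,x)$ exists and $\mathcal{L}_fV(t,x)\le-c_3V(t,x)$ for all
$t$ and $x$.
\item $V^2$ is $\mathcal{C}^1$ on $\R_+\times\X$. On
$\R_+\times(\X\setminus\{x_*\})$, $V$ is $\mathcal{C}^1$ and
$|\dd V(t,x)|\le c_4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\delta>0$ so large that $Ke^{-\lambda\delta}\le1/2$ and
$L^2K^2e^{-\lambda\delta}\le\lambda^2/8$, and define
\begin{equation}
W(t,x)=\int_t^{t+\delta}e^{\lambda(\tau-t)}u(\tau;t,x)^2\,\dd\tau,
\qquad V=\sqrt W. \label{energy}
\end{equation}
Write $r=d(x,x_*)$. Then
\begin{equation}
u(\tau)\le LKe^{-\lambda(\tau-t)}r,\qquad
\int_t^{t+\delta}u(\tau)\,\dd\tau\ge\frac r2. \label{two}
\end{equation}
The first inequality follows from \eqref{speed} and UGES. In the second, the
integral is the length of a curve that starts at distance $r$ from $x_*$ and ends
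at distance at most $r/2$.

\textbf{Item 1:} By \eqref{two} and the Cauchy--Schwarz inequality,
\[
\frac{r^2}{4}\le W\int_t^{t+\delta}e^{-\lambda(\tau-t)}\dd\tau\le\frac W\lambda,
\qquad
W\le L^2K^2r^2\int_t^{t+\delta}e^{-\lambda(\tau-t)}\dd\tau
\le\frac{L^2K^2r^2}{\lambda}.
\]
So we can take $c_1=\sqrt\lambda/2$ and $c_2=LK/\sqrt\lambda$.

\textbf{Item 2:} Along the solution,
$W(s,\phi(s;t,x))=\int_s^{s+\delta}e^{\lambda(\tau-s)}u(\tau;t,x)^2\,\dd\tau$.
We differentiate at $s=t$ and use \eqref{two}, the choice of $\delta$, and
Item 1:
\[
\mathcal{L}_fW=-\lambda W-u(t)^2+e^{\lambda\delta}u(t+\delta)^2
\le-\lambda W+\frac{\lambda^2r^2}{8}\le-\frac\lambda2W.
\]
For $x\ne x_*$, division by $2V$ gives the claim with $c_3=\lambda/4$. For
$x=x_*$, $V$ vanishes along the solution, so $\mathcal{L}_fV=V=0$.

\textbf{Item 3:} The integrand in \eqref{energy} is $\mathcal{C}^1$. Hence $W$ is
$\mathcal{C}^1$, and so is $V$ where $x\ne x_*$. By \eqref{speed} and
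\eqref{two},
\[
|\dd W|\le\int_t^{t+\delta}2L^2Kr\,e^{L(\tau-t)}\dd\tau\le2LKe^{L\delta}r.
\]
Division by $2V\ge\sqrt\lambda\,r$ gives the claim with
$c_4=2LKe^{L\delta}/\sqrt\lambda$.
\end{proof}

\begin{remark}
Items 1 and 2 are those of \cite[Theorem 4]{wu}. There, the bound on $\dd V$ is
asserted under the hypothesis that $d(\cdot,x_*)$ is $\mathcal{C}^1$. That
hypothesis is vacuous unless $x_*$ is excluded, since $d(\gamma(s),x_*)=|s|$ for
small $s$ on a unit speed geodesic with $\gamma(0)=x_*$. For the same reason, no
function satisfying Item 1 is differentiable at $x_*$. Our Item 3 therefore gives
the bound, unconditionally, at every point where it can hold.

The variant for powers in \cite[Remark 3]{wu} also follows. For $p>1$, the
function $V^p(t,\cdot)$ is $\mathcal{C}^1$ on all of $\X$, and with $r=d(x,x_*)$,
\[
c_1^pr^p\le V^p\le c_2^pr^p,\qquad\mathcal{L}_f(V^p)\le-pc_3V^p,\qquad
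|\dd(V^p)|\le pc_2^{p-1}c_4r^{p-1}.
\]
\end{remark}

\begin{remark}
Under the hypotheses of Theorem \ref{main}, the distance can be singular away
from $x_*$ as well. On $\R^2$, take the metric $m^2(\dd x_1^2+\dd x_2^2)$, where
$m\ge1$ is smooth, even in $x_2$, equal to $1$ outside the disc of radius $1/2$
about $(1,0)$, and satisfies $\int_0^2m(s,0)\,\dd s>\pi$. The field $f(x)=-x$ has
bounded covariant derivative, so it is globally Lipschitz. The origin is UGES,
because $d$ is comparable to the Euclidean distance. A semicircle of length $\pi$
joins $0$ to $(2,0)$, so a minimizing geodesic between these points leaves the
$x_1$-axis, and its mirror image is a second one. Thus $d(\cdot,0)$ is not
differentiable at $(2,0)$. This singularity is present in the integrand of
\eqref{classical}, but not in that of \eqref{energy}.
\end{remark}

\section{Discussions and applications}\label{sec:dis}

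The speed can replace the distance for asymptotic stability too. In place of
Massera's lemma, which is used in \cite{wu}, we rely on the following one, as is
done in \cite{teel}.

\begin{lemma}[{Sontag \cite[Proposition 7]{sontag}}]\label{kl}
For every $\beta\in\mathcal{KL}$ there are
$\theta_1,\theta_2\in\mathcal{K}_\infty$ such that
$\beta(r,s)\le\theta_1(\theta_2(r)e^{-s})$ for all $r,s\ge0$.
\end{lemma}

The next statement is \cite[Theorem 5]{wu} without its hypothesis on the
distance.

\begin{theorem}
Let $f$ be $\mathcal{C}^1$ and globally Lipschitz, and let $x_*$ be a UGAS
equilibrium of \eqref{sys}. Then there are a $\mathcal{C}^1$ function
$V:\R_+\times\X\to\R_+$ and $\alpha_1,\alpha_2,\alpha_3\in\mathcal{K}_\infty$
such that, everywhere,
\[
\alpha_1(d(x,x_*))\le V(t,x)\le\alpha_2(d(x,x_*)),\qquad
\mathcal{L}_fV\le-V,\qquad|\dd V|\le\alpha_3(V).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{kl} to $L\beta$, and put $a=(\theta_1^{-1})^{L+2}$ and
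$b=\theta_2^{L+2}$. With $r=d(x,x_*)$, the first bound in \eqref{speed} gives
$a(u(\tau))\le b(r)e^{-(L+2)(\tau-t)}$. Define
\[
G(z)=\int_0^za(y)\,\dd y,\qquad
V(t,x)=\int_t^\infty e^{\tau-t}G(u(\tau;t,x))\,\dd\tau.
\]
Since $G'(0)=0$, the function $G(|\cdot|)$ is $\mathcal{C}^1$ on $T\X$, with zero
differential on the zero section. Hence $G(u)$ is $\mathcal{C}^1$. From
$G(u)\le u\,a(u)$ and \eqref{speed},
\[
e^{\tau-t}G(u)\le L\beta(r,0)b(r)e^{-(\tau-t)},\qquad
e^{\tau-t}|\dd(G(u))|\le Lb(r)e^{-(\tau-t)}.
\]
By dominated convergence, $V$ and $\dd V$ exist and are continuous in $(t,x)$,
with $V\le\alpha_2(r):=L\beta(r,0)b(r)$ and $|\dd V|\le Lb(r)$. Differentiation
along a solution gives $\mathcal{L}_fV=-V-G(|f(t,x)|)$, which is continuous and
at most $-V$. Thus $(s,y)\mapsto V(s,\phi(s;t,y))$ has continuous partial
derivatives. Since $(s,y)\mapsto(s,\phi(s;t,y))$ is a local $\mathcal{C}^1$
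diffeomorphism, $V$ is $\mathcal{C}^1$.

For the lower bound, let $0<\varepsilon\le r$, and let $t_\varepsilon\ge t$ be
the first time at which the solution is at distance $\varepsilon$ from $x_*$.
Choose $T=T(\varepsilon)>0$ with $\beta(\varepsilon,T)\le\varepsilon/2$. On
$[t_\varepsilon,t_\varepsilon+T]$ the solution has length at least
$\varepsilon/2$. As $G$ is convex and increasing, Jensen's inequality gives
\[
V(t,x)\ge e^{t_\varepsilon-t}\kappa(\varepsilon)\ge\kappa(\varepsilon),\qquad
\kappa(\varepsilon):=T\,G\Big(\frac{\varepsilon}{2T}\Big)>0.
\]
If $r\ge1$, integrating $G(u)\ge a(1)(u-1)$ over $[t,t_1]$ also gives
$V\ge a(1)(r-1-(t_1-t))$. Comparing $t_1-t$ with $r/2$, we get
$V\ge\min\{\kappa(1)e^{r/2},\,a(1)(r/2-1)\}$. The nondecreasing function
$\mu(s)=\inf\{V(t,x):t\ge0,\ d(x,x_*)\ge s\}$ is therefore positive for $s>0$ and
tends to infinity. It follows that
$\alpha_1(r)=(1+r)^{-1}\int_0^r\min\{\mu(s),s\}\,\dd s$ is a $\mathcal{K}_\infty$
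function below $\mu$. Finally, take $\alpha_3=L\,b\circ\alpha_1^{-1}$.
\end{proof}

The input-to-state stability result \cite[Corollary 1]{wu} rests on the bound on
$\dd V$. Theorem \ref{main} supplies that bound whatever the regularity of the
distance, so the usual argument \cite{khalil} applies.

\begin{corollary}
Consider $\dot x=f(t,x,w)$ on $\X$, with $f$ of class $\mathcal{C}^1$ and
$|f(t,x,w)-f(t,x,0)|\le M|w|$. Suppose that $f(\cdot,\cdot,0)$ satisfies the
hypotheses of Theorem \ref{main}. Then, for every bounded piecewise continuous
input $w$, each solution exists for all $t\ge t_0$ and
\[
d(x(t),x_*)\le\frac{c_2}{c_1}e^{-c_3(t-t_0)}d(x(t_0),x_*)
+\frac{c_4M}{c_1c_3}\sup|w|.
\]
\end{corollary}

\begin{proof}
Take $V$ from Theorem \ref{main} for the unforced system. The function
$y(t)=V(t,x(t))$ is continuous. By Items 2 and 3,
$\dot y\le-c_3y+c_4M\sup|w|$ wherever $y>0$ and $w$ is continuous. Integrate this
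inequality from the last zero of $y$ in $[t_0,t]$, or from $t_0$ if there is
none, and apply Item 1. The resulting estimate confines the solution to a closed
ball. That ball is compact by completeness, so the solution exists for all
$t\ge t_0$.
\end{proof}

\section{Concluding remarks}

For $\mathcal{C}^1$, globally Lipschitz systems on a complete Riemannian
manifold, the converse theorem for uniform global exponential stability follows
from one Gronwall estimate, the Cauchy--Schwarz inequality, and the fact that a
curve is at least as long as the distance between its ends. The Lyapunov function
\eqref{energy} takes its regularity from the vector field, so neither an analysis
of the cut locus nor a smoothing step is needed.

\end{document}
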